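# Dynamically Eliciting What an Expert Could Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert chooses in private, date after date, what to find out about a random outcome $X$. The experiments open to him, their costs, and the way each one changes his later options are known to him alone. Is there a protocol, with payments that depend only on his messages, on public lotteries and on $X$, under which disclosing this technology is a strict best response? We show that there is, for a risk-neutral expert with additive costs, finitely many dates, and any technology that meets standard compactness and continuity conditions. One protocol elicits at every date the technology that remains, up to an equivalence, and almost surely reveals the cost and informational content of each experiment that is run. A Blackwell theorem for adaptive and costly learning identifies the equivalence: two experts are equivalent exactly when each can imitate the other on demand at no extra expected cost. No protocol can strictly separate such experts. Our protocol can be attached to any finite decision problem at an arbitrarily small expected loss. Conversely, every protocol with these incentives must use a public lottery before each experiment and must have unbounded payments.

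## 1 Introduction

A proper scoring rule elicits what an expert believes. Chambers and Lambert (2014, 2021) go further and elicit what he expects to learn, and then what he does learn, although only a final outcome can be verified. Their expert is passive: his signals arrive whatever he does and however he is paid.

Experts are usually hired to investigate. They decide which tests to run, the tests are costly, and running one may open or close the way to another. This leads to our question. *Suppose nothing is known about the experiments an expert can run, and neither his choices nor his findings can be observed. Can he be induced, as a strict best response, to disclose at every date what he could still learn and at what cost, including along paths that he will not take?*

The answer matters to anyone who commissions research. A mining company choosing a geologist wants to know which sites he can survey, at what expense, and whether he can change course when the company's needs change. His forecasts under one contract say little about this, because under another he would have learned something else.

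Chambers and Lambert suggest that their protocols, with large enough stakes, may be useful when information can be acquired. For our question two obstacles arise. First, it is not clear what should be reported, since the expert has no probability tree until he is given a contract. Second, their construction averages many small decision problems, and relies on the value of the average being the average of the values. This fails when the expert must choose one experiment to serve all the problems.

We consider a risk-neutral expert who bears additive costs over finitely many dates. His technology is any controlled Markov process that satisfies the regularity conditions of Definition 1. We obtain four results.

1. *Existence.* A single protocol strictly elicits, after every history, a canonical description of the remaining technology, which we call the expert's type. Almost surely, the cost of each experiment he runs and the distribution of types to which it leads can be computed from the public record (Theorem 1).
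2. *Identification.* The most by which one expert can outearn another, over all protocols, equals the least extra expected cost at which the second can imitate the first. Hence the type is exactly what can be elicited (Theorem 2). For a finite technology, it determines the whole tree of nonredundant experiments, with their costs.
3. *Uniqueness.* We characterize the continuous functions of the type that protocols can approximate as value functions. The protocols of Theorem 1 approximate all of them (Theorem 3).
4. *Interference.* Whenever an expert with a finite technology has several nonredundant experiments, any protocol that strictly elicits types makes him run each with positive probability (Theorem 4). In particular, protocols that hide their randomization until the end fail at every scale.

Our question has a counterpart in decision theory. De Oliveira et al. (2017) recover a static cost of information from a complete preference over menus, and Dillenberger et al. (2023) recover a dynamic constraint on learning from a complete preference over dynamic choice problems. We allow general signals, history-dependent costs and no interim verification, and we use a single run of a single protocol.

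Section 2 gives an example and Section 3 the model. Section 4 contains the first three results and Section 5 the fourth. Section 6 discusses earlier work, and Section 7 closes. Supporting proofs are in the appendices.

## 2 A simple example: the drilling contract

Carla owns a site that contains ore with probability $1/2$. Dan, a geologist, can find out by drilling, at a cost $c\in(0,1)$ that only he knows. Carla cannot see whether he drills. A bet that pays $1$ for a correct call and $-1$ for a wrong one is worth $1-c$ to him.

Carla can use the method of Becker et al. (1964). She asks for a report $\hat c\in[0,1]$ and draws $\beta$ uniformly from $[0,1]$. Dan receives the bet if $\beta<1-\hat c$, and the sum $\beta$ otherwise. If $\beta$ is announced before he decides whether to drill, he expects
$$(1-\hat c)(1-c)+\int_{1-\hat c}^1\beta\,d\beta=\tfrac12+\tfrac12(1-c)^2-\tfrac12(\hat c-c)^2,$$
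so he strictly prefers the truth. If $\beta$ stays hidden until the end, he expects
$$\max\{1-\hat c-c,\,0\}+\tfrac12-\tfrac12(1-\hat c)^2 .$$
He then reports $0$ when $c<1/2$ and $1$ when $c>1/2$. The timing of the lottery, irrelevant to a passive expert, is now decisive.

One lottery at the outset is not enough either. Let there be two independent sites, of which Dan can drill one, for free, at date 2. A flexible Dan picks the site at date 2. A rigid Dan must ship his rig to a site at date 1. If no lottery is held between the dates, the two earn the same under any contract, because each can foresee where he will want to drill. But suppose Carla names a site at random between the dates and pays $1$ for a correct call on it. The flexible Dan earns $1$ and the rigid Dan $3/4$. A choice between this task and a sure $7/8$ separates them.

So Carla must disclose her draws as she goes. Yet once she has disclosed which task counts, Dan has no strict reason to answer any other question truthfully. If she keeps all later questions alive, they alter what he learns, and with it the value of the task she meant to price. The general construction has to resolve this conflict.

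## 3 Model

There are dates $0,\dots,T+1$, with $T\ge1$. An individual is interested in an outcome $X$, which becomes public at $T+1$. It lies in a compact metrizable space $\mathcal X$ with at least two points. We write $\Delta(\cdot)$ for the Borel probability measures with the weak topology, and $\|\cdot\|$ for the sup norm.

**Definition 1.** A *technology* consists of Polish spaces $S_0,\dots,S_T$ of private states, a continuous map $P_{T+1}:S_T\to\Delta(\mathcal X)$ giving the law of the outcome, and, for $t=1,\dots,T$:

- a compact metrizable set $A_t$ of experiments;
- a continuous transition map $P_t:S_{t-1}\times A_t\to\Delta(S_t)$;
- a lower semicontinuous cost $c_t:S_{t-1}\times A_t\to[0,\infty]$, with $\min_a c_t(s,a)=0$ for every $s$.

The state records all that the expert knows. An experiment is *available* if its cost is finite. A technology is *finite* if all $S_t$ and $A_t$ are finite. It is one of *pure learning* if, from every state, the law of $X$ does not depend on which available experiments are run. Our positive results do not need pure learning, so they also cover experts who can influence the outcome. Our negative results hold within it.

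**Definition 2.** A *protocol* consists of standard Borel message spaces and a Borel payoff rule
$$\Pi(r_0,z_1,r_1,\dots,z_T,r_T,z_{T+1},x).$$
Here $r_t$ is the date-$t$ message, and each public draw $z_t$ is a fresh sequence of independent uniform variables on $(0,1)$. We require $|\Pi|$ to be bounded by a function of the draws that has finite expectation, both initially and given any initial segment of them.

The expert knows his technology and initial state, and sends $r_0$. At each date $t=1,\dots,T$ he sees $z_t$, privately runs an available experiment, sees his new state, and sends $r_t$. He maximizes the expected payment minus the expected sum of costs. Strategies are universally measurable and may be randomized.

**Menus.** Let $\mathcal M_{T+1}$ be a countable dense set of continuous functions on $\mathcal X$ that contains $1$ and is a vector space over the rationals. Its elements are *securities*. For $t\le T$, a *date-$t$ menu* is a nonempty finite set of lotteries over $\mathcal M_{t+1}$, each with finite support and rational probabilities. These menus form a countable set $\mathcal M_t$. The holder picks a lottery after seeing his date-$t$ state, and it is resolved before his next experiment.

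Let $|M|$ be the largest norm of a security occurring in $M$. For rational $k$, the menu $M+k$ adds $k$ to every security, and $k$ also denotes a menu that pays $k$ for sure. For rational $\beta\in[0,1]$, put
$$\beta M+(1-\beta)M'=\{\beta\lambda+(1-\beta)\lambda':\lambda\in M,\ \lambda'\in M'\}.$$

**Types.** The *type* $\theta_s$ of a date-$t$ state $s$ lists what each element of $\mathcal M_{t+1}$ is worth in that state. Write
$$\lambda\cdot\theta=\sum_N\lambda(N)\theta(N),\qquad W_M(\theta)=\max_{\lambda\in M}\lambda\cdot\theta .$$
For $s\in S_T$, set $\theta_s(N)=\int N\,dP_{T+1}(s)$. For $s\in S_{t-1}$ and $M\in\mathcal M_t$, set
$$\theta_s(M)=\max_{a\in A_t}\Big\{\int W_M(\theta_y)\,P_t(dy\mid s,a)-c_t(s,a)\Big\}.\tag{1}$$
By induction and fact (S1) of Appendix A, the maximum is attained and $\theta_s(M)$ is upper semicontinuous in $s$. Also $|\theta_s(M)|\le|M|$ and $\theta_s(M+k)=\theta_s(M)+k$.

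Let $\Theta_t$ be the set of date-$t$ types of all technologies, with the topology of pointwise convergence. Then $\Theta_T$ is a copy of $\Delta(\mathcal X)$. The next two lemmas are proved in Appendix B.

**Lemma 1.** *Every $\Theta_t$ is convex, compact and metrizable. For $1\le t\le T$, a function $\theta:\mathcal M_t\to\mathbb R$ belongs to $\Theta_{t-1}$ if and only if $\theta(0)=0$ and, for all $M,M'$ and rational $\beta\in[0,1]$,*
$$\theta(M)-\theta(M')\le\max_{\Theta_t}(W_M-W_{M'}),\qquad \theta(\beta M+(1-\beta)M')\le\beta\theta(M)+(1-\beta)\theta(M').$$
*There is a canonical technology with $S_t=\Theta_t$ in which every state is its own type.*

Let $\mathcal C_t$ be the uniform closure of $\{W_M:M\in\mathcal M_t\}$ among the continuous functions on $\Theta_t$. Mixtures, unions and translates of menus show that $\mathcal C_t$ is convex and closed under finite maxima and the addition of constants. Each $\theta\in\Theta_{t-1}$ extends uniquely to a convex, 1-Lipschitz function on $\mathcal C_t$ with $\theta(W_M)=\theta(M)$. For fixed $f\in\mathcal C_t$, the map $\theta\mapsto\theta(f)$ is a uniform limit of coordinates, so it belongs to $\mathcal C_{t-1}$.

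The *signature* of an available experiment is the pair $(p,c)$, where $c$ is its cost and $p\in\Delta(\Theta_t)$ is the law of the resulting type. The measure $p$ is what we mean by its informational content. Taking uniform limits in (1) gives
$$\theta_s(f)=\max\Big\{\int f\,dp-c:\ (p,c)\text{ a signature at }s\Big\},\qquad f\in\mathcal C_t.\tag{2}$$

**Lemma 2.** *If $p,q\in\Delta(\Theta_t)$ and $\int W_M\,dp=\int W_M\,dq$ for every $M\in\mathcal M_t$ with nonnegative securities, then $p=q$.*

**Definition 3.** A protocol with message spaces $\Theta_0,\dots,\Theta_T$ is *strategyproof* if the following holds for every technology, date $t\le T$, state $s\in S_t$ and public history preceding the date-$t$ message: an optimal continuation strategy exists, and every such strategy reports $\theta_s$ at date $t$.

A type is defined as a list of valuations. Section 4.2 translates it back into experiments and costs.

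## 4 Main results

### 4.1 A class of strategyproof protocols

The individual holds a menu for the expert and exercises it according to his reports. After each report, the menu may be replaced by another. Each menu carries a tag, and a higher tag makes replacement less likely.

A *tagged menu* is a pair $(M,n)$ with $n$ a positive integer. Let $J_t$ be the countable set of tagged date-$t$ menus whose securities are nonnegative. Fix weights $\alpha_t(j)>0$ such that
$$\sum_{j=(M,n)\in J_t}\alpha_t(j)\,(1+|M|)\le1.\tag{3}$$
For a security $N$, put $L_{N,n}(\theta)=\theta(N)$. For $t=T,\dots,0$, $M\in\mathcal M_t$ and $u\in[0,1]^{J_t}$, define
$$\begin{aligned}
H_{M,n}&=\max_{\lambda\in M}\sum_N\lambda(N)L_{N,n},\\
G^u_{M,n}&=H_{M,n}+\frac1n\sum_{j\in J_t}\alpha_t(j)\,u_j\,(H_j-H_{M,n}),\\
L_{M,n}(\theta)&=\int\theta(G^u_{M,n})\,du\qquad(\theta\in\Theta_{t-1},\ t\ge1),
\end{aligned}$$
where $du$ is product Lebesgue measure.

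**Lemma 3.** *These functions are well defined, with $H_{M,n},G^u_{M,n}\in\mathcal C_t$ and $L_{M,n}\in\mathcal C_{t-1}$. The map $u\mapsto G^u_{M,n}$ is affine and continuous in norm. Each of*
$$\|H_{M,n}-W_M\|,\qquad\|G^u_{M,n}-W_M\|,\qquad\sup_\theta|L_{M,n}(\theta)-\theta(M)|$$
*is at most $3^{T+1}(1+|M|)/n$.*

*Proof.* See Appendix B. ■

The protocol keeps a public tagged menu $(M,n)$ and a public vector $u$. It starts from some $(M_0,n_0)$ with $M_0\in\mathcal M_0$, and from $u\equiv1/2$. Date $t$ proceeds as follows, with all randomization supplied by $z_{t+1}$.

- The expert, having run his experiment if $t\ge1$, reports $\hat\theta\in\Theta_t$.
- The tagged menu is replaced by $j\in J_t$ with probability $\alpha_t(j)u_j/n$, and is kept with the remaining probability. Call the result $(M',n')$.
- The individual picks $\lambda\in M'$ to maximize $\sum_N\lambda(N)L_{N,n'}(\hat\theta)$, breaking ties in a fixed order, and draws $N$ from $\lambda$.
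- If $t=T$, the expert is paid $N(X)$. Otherwise $(N,n')$ becomes the tagged menu, and a new vector $u\in(0,1)^{J_{t+1}}$ is drawn with independent uniform coordinates.

Tags and replacements depend on the draws alone. The absolute payment is at most $|M_0|$ plus the sum of $|M|$ over all replacement menus. By (3), each date contributes at most $1$ to this sum in conditional expectation, so Definition 2 is satisfied.

**Theorem 1.** *For every $M_0$ and $n_0$, this protocol has the following properties.*

1. *It is strategyproof.*
2. *Under any optimal strategy, the signature of each experiment is almost surely a function of the preceding reports and draws. This function is the same for all technologies and all optimal strategies.*
3. *Let $R$ be the event that some replacement occurs, and let $\varepsilon>0$. If $n_0$ exceeds a bound depending only on $|M_0|$, $T$ and $\varepsilon$, then $\mathsf P(R)\le\varepsilon$, and every optimal strategy of every initial type $\theta$ satisfies*
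$$0\le\mathsf E[\Pi\,1_R]\le\varepsilon,\qquad\mathsf E\Big[\Pi\,1_{R^c}-\sum_tc_t\Big]\ge W_{M_0}(\theta)-\varepsilon .$$

For part 3, think of $M_0$ as the individual's own finite decision problem. Then $W_{M_0}(\theta)$ is its first-best value net of research costs, and outside $R$ the protocol simply plays $M_0$. With $M_0=0$, the technology is elicited by nonnegative payments of arbitrarily small expectation.

Each device has one purpose. Replacement keeps every question alive on every path. Unbounded tags ensure that some replacements are worth nearly what they would be worth with no later questions, which resolves the conflict of Section 2. The vector $u$, seen before the experiment, breaks the expert's ties.

*Proof of Theorem 1.* **Step 1: values.** We claim that an expert in state $s$ who is about to report, facing $(M,n)$ and $u$, has optimal continuation value $G^u_{M,n}(\theta_s)$, and can attain it with truthful reports.

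Suppose the claim holds at date $t+1\le T$. An expert in state $s\in S_t$ who has been handed $(N,n')$ and a vector $u'$ then has value $\theta_s(G^{u'}_{N,n'})$, by (2). By (S1), a choice of experiment that is Borel in $(s,u')$ attains it. Before $u'$ is drawn, his value is therefore $L_{N,n'}(\theta_s)$. This last statement is immediate when $t=T$.

Thus, if the replacement step yields $(M',n')$, the report $\hat\theta$ earns $\sum_N\hat\lambda(N)L_{N,n'}(\theta_s)$, where $\hat\lambda\in M'$ is the lottery chosen for $\hat\theta$. This is at most $H_{M',n'}(\theta_s)$, with equality if $\hat\theta=\theta_s$. Averaging over the replacement step proves the claim.

**Step 2: strictness.** Let $\hat\theta\ne\theta_s$, and choose $N\in\mathcal M_{t+1}$ on which they differ. After adding a constant, we may assume that its securities are nonnegative. Take a rational $k>0$ strictly between $\hat\theta(N)$ and $\theta_s(N)$. By Lemma 3, for large $m$ the function $L_{N,m}-L_{k,m}$ has strictly opposite signs at $\hat\theta$ and $\theta_s$.

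The menu that offers the choice between $N$ and $k$, with tag $m$, is drawn as the replacement with positive probability after any history. In that event the false report earns strictly less, and in no event does it earn more. This proves part 1.

**Step 3: the hidden experiment.** An optimal strategy almost surely reports truthfully and runs a maximizer in (2). Fix the type $\theta$ reported at date $t-1$ and the tagged date-$t$ menu $i=(M,n)$. The function $\phi(u)=\theta(G^u_i)$ is convex and continuous. On each line parallel to the $u_j$ axis, it is differentiable except at countably many points. By Fubini's theorem, all its partial derivatives exist outside a null set that depends only on $\theta$ and $i$.

Take $u\in(0,1)^{J_t}$ outside this set, and let $(p,c)$ be the signature of any optimal experiment. The affine function $u'\mapsto\int G^{u'}_i\,dp-c$ lies below $\phi$ and touches it at $u$. Hence
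$$\int(H_j-H_i)\,dp=\frac{n}{\alpha_t(j)}\,\frac{\partial\phi}{\partial u_j}(u)\qquad\text{for all }j\in J_t .$$
The right side depends only on $(\theta,i,u)$. Take $j=(N,m)$ and let $m\to\infty$. By Lemma 3, this determines $\int(W_N-H_i)\,dp$ for every nonnegative menu $N\in\mathcal M_t$. Subtracting the case $N=0$ determines $\int W_N\,dp$. Lemma 2 then determines $p$, and $c=\int G^u_i\,dp-\phi(u)$. This proves part 2.

**Step 4: the loss.** Until the first replacement the tag is $n_0$. So a replacement occurs before date $t$ with probability at most $t/n_0$, and $\mathsf P(R)\le(T+1)/n_0$.

Let $Y_t$ equal $|M|$ if a menu $M$ is drawn as the replacement at date $t$, and $0$ if none is. By (3), its conditional expectation is at most the reciprocal of the current tag. Hence $\mathsf EY_t\le(t+1)/n_0$. On $R$ we have $0\le\Pi\le\sum_tY_t$, so $0\le\mathsf E[\Pi1_R]\le(T+1)^2/n_0$.

Finally, by Step 1 and Lemma 3, an optimal strategy earns at least $W_{M_0}(\theta)-3^{T+1}(1+|M_0|)/n_0$ net of costs. Subtracting $\mathsf E[\Pi1_R]$ gives part 3. ■

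For an expert with no choice of experiment, Lemma 2 and induction show that types correspond one-to-one to probability trees. His optimal strategy ignores the draws, so averaging $\Pi$ over them gives a bounded deterministic rule with the same strict incentives. The discrete-time existence result of Chambers and Lambert is thus a special case.

### 4.2 What a type reveals

Consider two technologies. One belongs to an *imitator*, whose initial state is drawn from a law $\nu$ and is seen by him. The other, written with primes, is a *target* with initial state $s'_0$.

At each date $t\ge1$, a *client* requests an experiment that is available in the target's state $s'_{t-1}$. The request is a measurable function of $s'_0,\dots,s'_{t-1}$. The imitator hears it, runs an experiment of his own, sees the result, and announces a state $s'_t$.

**Definition 4.** An *imitation with surcharge $k$* is a single strategy of the imitator such that, for every client:

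- $(s'_1,\dots,s'_T,X)$ has the law it would have if the client operated the target;
- the imitator's expected total cost is at most $k$ plus the expected total cost of so operating the target.

The imitator does not know future requests. He may spend more at one date and less at another. For two types of the same date, define
$$\delta(\theta',\theta)=\sup_M\{\theta'(M)-\theta(M)\}\in[0,\infty],$$
and write $\theta_\nu=\int\theta_s\,d\nu(s)$.

**Theorem 2.** *For any two technologies and any $k\in[0,\infty)$, an imitation with surcharge $k$ exists if and only if $\delta(\theta_{s'_0},\theta_\nu)\le k$. In particular, two initial states have the same type if and only if each can imitate the other with no surcharge.*

With $T=1$ and one free experiment on each side, this is Blackwell's (1953) theorem for a fixed prior. In general, matching the target's signal today is not enough. The imitator must also remain able to meet whichever request comes tomorrow. The proof uses $\delta$ as the reserve he needs for that purpose.

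*Proof.* **Necessity.** Given an imitation, the imitator can copy any strategy of the target in any protocol. He runs that strategy on the announced states, treats its experiments as requests, and sends its messages. Conditional on the public draws and on that strategy's private randomization, the requests are those of a client. So the joint law of messages, draws and outcome is reproduced, at an extra expected cost of at most $k$. Applying this to an optimal strategy for a menu $M$ gives $\theta_\nu(M)\ge\theta_{s'_0}(M)-k$.

**Sufficiency.** We first treat one date.

**Lemma 4.** *Let $\nu\in\Delta(S_{t-1})$ and $s'\in S'_{t-1}$, with $d=\delta(\theta_{s'},\theta_\nu)<\infty$. Let $(q,c')$ be the signature of an experiment available at $s'$. There is a joint law of $(s,a,y,\eta)\in S_{t-1}\times A_t\times S_t\times\Theta_t$ such that $s\sim\nu$, the law of $y$ given $(s,a)$ is $P_t(s,a)$, $\eta\sim q$, and*
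$$\mathsf E\,c_t(s,a)+\mathsf E\,\delta\big(\eta,\mathsf E[\theta_y\mid\eta]\big)\le c'+d.\tag{4}$$

*Proof.* Let $\Gamma$ be the convex set of laws that meet the first two requirements. It is closed because $P_t$ is continuous. It is tight because $\nu$ is tight, $A_t$ and $\Theta_t$ are compact, and $P_t$ maps compact sets to compact, hence tight, sets of measures. So $\Gamma$ is compact.

Let $\psi:\Theta_t\to\mathbb R$ be continuous, and let $\lambda$ be a continuous map from $\Theta_t$ to the probability vectors on a finite subset of $\mathcal M_{t+1}$. For $\pi\in\Gamma$, put
$$\Phi_{\lambda,\psi}(\pi)=\mathsf E_\pi\big[c_t(s,a)+\lambda(\eta)\cdot(\eta-\theta_y)-\psi(\eta)\big]+\int\psi\,dq-c'-d .$$
These functions are affine in $\pi$. They are lower semicontinuous, because $c_t$ is lower semicontinuous and each $\theta_y(N)$ is bounded and upper semicontinuous in $y$. They form a convex family, and each is finite exactly when $\mathsf E_\pi c_t<\infty$.

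We show that each is nonpositive somewhere. Define
$$f(\theta)=\max_{\eta\in\Theta_t}\{\psi(\eta)+\lambda(\eta)\cdot(\theta-\eta)\}.$$
This is the maximum of a norm-compact family of members of $\mathcal C_t$, so $f\in\mathcal C_t$. Taking $\eta=\theta$ shows that $f\ge\psi$. By (2) and the definition of $d$,
$$\int\psi\,dq-c'\le\int f\,dq-c'\le\theta_{s'}(f)\le\int\theta_s(f)\,d\nu(s)+d .$$
Using (S1), let $a$ be optimal for $f$ at $s$, and let $\eta$ attain the maximum in $f(\theta_y)$. Under the resulting $\pi\in\Gamma$, the expectation in $\Phi_{\lambda,\psi}$ equals $-\int\theta_s(f)\,d\nu$. Hence $\Phi_{\lambda,\psi}(\pi)\le0$.

By Lemma 5 in Appendix A, a single $\pi$ satisfies $\Phi_{\lambda,\psi}(\pi)\le0$ for all $\lambda$ and $\psi$. As $\psi$ is arbitrary, $\eta\sim q$. It follows that
$$\mathsf E\,c_t+\mathsf E\big[\lambda(\eta)\cdot(\eta-\mathsf E[\theta_y\mid\eta])\big]\le c'+d$$
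for continuous $\lambda$, and then for Borel $\lambda$ by approximation in $L^1(q)$. Let $\lambda(\eta)$ select the largest coordinate of $\eta-\mathsf E[\theta_y\mid\eta]$ within a finite set containing $0$. As that set increases to $\mathcal M_{t+1}$, monotone convergence gives (4). ■

We now assemble the imitation. Let $\nu_t$ be the conditional law of the imitator's state given the requests and announcements through date $t$, with $\nu_0=\nu$. Put $d_t=\delta(\theta_{s'_t},\theta_{\nu_t})$.

On receiving a request $b$ at date $t$, the imitator takes the law $\pi$ given by Lemma 4 for $(\nu_{t-1},s'_{t-1},b)$. He draws $a$ from $\pi(\cdot\mid s)$, runs it, sees $y$, and draws $\eta$ from $\pi(\cdot\mid s,a,y)$. He then announces a state drawn from $P'_t(s'_{t-1},b)$, conditioned on having type $\eta$.

These choices can be made measurably. The conditions $\pi\in\Gamma$ and $\Phi_{\lambda,\psi}(\pi)\le0$ define a Borel set of tuples $(\nu_{t-1},s'_{t-1},b,\pi)$, since a countable dense family of pairs $(\lambda,\psi)$ suffices. Facts (S2) and (S3) then apply.

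Given the earlier requests and announcements and $b$, the new announcement has law $P'_t(s'_{t-1},b)$, and $\nu_t$ is the law of $y$ given $\eta$. So (4) bounds the conditional expectation of $c_t+d_t$ by $c'_t+d_{t-1}$. By induction every $d_t$ is almost surely finite, and the construction can continue. Summing over dates gives $\mathsf E\sum_tc_t\le\mathsf E\sum_tc'_t+k$.

Finally, securities can be multiplied by any rational number, so $d_T<\infty$ forces $\theta_{\nu_T}=\theta_{s'_T}$. That is, the conditional law of $X$ given the announcements is $P'_{T+1}(s'_T)$. ■

Theorem 2 and the copying argument give the following.

**Corollary 1.** *In any protocol, two initial states of the same type have the same value, and their optimal strategies generate the same set of joint laws of messages, draws and outcome. The value function $V:\Theta_0\to\mathbb R$ satisfies*
$$V(\theta')\le\sum_i\beta_iV(\theta_i)+\delta\Big(\theta',\sum_i\beta_i\theta_i\Big)\tag{5}$$
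*for every finite convex combination of types.*

Nothing finer than the type can therefore be strictly elicited.

For finite technologies, the type has a concrete form. Call a signature at $s$ *essential* if it is the unique maximizer in (2) for some $f\in\mathcal C_t$. The *reduced form* from an initial state is obtained by keeping only essential signatures, merging states of equal type, and discarding states that can no longer be reached.

**Proposition 1.** *In finite technologies, states of equal type have the same essential signatures, and deleting the other signatures changes no type. Hence two initial states of finite technologies have the same type if and only if their reduced forms are isomorphic, including costs and transition probabilities.*

*Proof.* Let $\theta_s=\theta_{s'}$. Each signature at $s$ or $s'$ defines an affine function $f\mapsto\int f\,dp-c$ on $\mathcal C_t$. Distinct signatures define distinct functions: $f=0$ recovers $c$, and Lemma 2 recovers $p$.

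Call $f$ generic if these finitely many functions take distinct values at $f$. A generic $g$ exists. To find one, choose for each pair of functions a point where they differ, and take almost any convex combination of these points. On the segment from any $f$ to $g$, all but finitely many points are generic. So generic points are dense.

At a generic point the maximizer is unique, hence essential. By continuity, the essential signatures alone yield the maximum in (2) everywhere. Next, an essential signature at $s$ is the unique maximizer on a nonempty relatively open set, and so at some generic $f$. The unique maximizer for $s'$ at $f$ has the same value, so it is the same signature. The remaining statements follow by induction on dates. ■

### 4.3 Uniqueness

Lemma 1 describes types as convex, order-preserving functions of menus. Protocols admit the dual description.

**Theorem 3.** *For a continuous function $V:\Theta_0\to\mathbb R$, the following are equivalent.*

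1. *$V$ is a uniform limit of value functions of protocols.*
2. *$V$ is convex, and $V(\theta')-V(\theta)\le\delta(\theta',\theta)$ for all $\theta,\theta'$.*
3. *$V$ is a uniform limit of value functions of the protocols of Theorem 1.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by (5). Assume 2, and fix $\theta'$ and $\varepsilon>0$. As $\lambda$ ranges over finitely supported probability vectors on $\mathcal M_1$, the functions
$$\theta\mapsto V(\theta)+\lambda\cdot(\theta'-\theta)-V(\theta')+\varepsilon$$
form a convex family of continuous convex functions. At each $\theta$ their supremum is at least $\varepsilon$. By Lemma 5, one of them is positive everywhere.

For that $\lambda$, the function $\theta\mapsto V(\theta')-\varepsilon+\lambda\cdot(\theta-\theta')$ belongs to $\mathcal C_0$, lies below $V$, and exceeds $V-2\varepsilon$ near $\theta'$. By compactness, a finite maximum of such functions is within $2\varepsilon$ of $V$. Thus $V\in\mathcal C_0$. By Lemma 3, every $W_{M_0}$ is the uniform limit of the value functions $G^u_{M_0,n_0}$ as $n_0\to\infty$, which gives 3. ■

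## 5 The limits of unobtrusive elicitation

Theorem 1 makes interference with the expert's research rare. It cannot be removed.

**Theorem 4.** *Suppose a protocol satisfies Definition 3 for all finite technologies of pure learning. In such a technology, let $s\in S_{t-1}$ have at least two essential signatures. After any public history, every optimal continuation strategy from $s$ uses each of them at date $t$ with positive probability.*

*Proof.* Suppose an optimal strategy almost surely avoids the essential signature $(p,c)$. Modify the technology at $s$ only. Add $1$ to the cost of every experiment with that signature, and then subtract the smallest resulting cost, $\kappa$, from all costs at $s$. The result is again a finite technology of pure learning. Let $\tilde\theta$ be the new type of $s$.

The payoff of any continuation strategy rises by at most $\kappa$, and that of the given strategy by exactly $\kappa$. The given strategy therefore remains optimal. It reports $\theta_s$, so $\tilde\theta=\theta_s$.

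At an $f$ where another essential signature is optimal, $\tilde\theta(f)=\theta_s(f)+\kappa$, so $\kappa=0$. But at an $f$ where $(p,c)$ is uniquely optimal, $\tilde\theta(f)<\theta_s(f)+\kappa$. This is a contradiction. ■

**Corollary 2.** *The payoff rule of such a protocol is unbounded and depends on each of $z_1,\dots,z_T$.*

*Proof.* Let $X$ be equally likely to take two values. Let the expert's only decision, at date $t$, be whether to learn $X$ at a cost $c>0$. Both signatures are essential: not learning is uniquely optimal for the zero menu, and learning is uniquely optimal for a choice between two large opposite bets.

If $|\Pi|\le b$ and $c>2b$, he never learns, contrary to Theorem 4. If $\Pi$ does not depend on $z_t$, take an optimal strategy and fix a realization of $z_t$ and of his choices through the date-$t$ experiment that does at least as well as the average. Acting on that realization regardless of the actual draw is optimal and uses a single experiment. This again contradicts Theorem 4. ■

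Interim lotteries are needed even to detect large differences between two given experts.

**Proposition 2.** *For $T\ge2$ and $\varepsilon>0$, there are a finite outcome space and two finite technologies of pure learning, with all available experiments free, such that:*

- *they have the same value in every protocol that ignores at least one of $z_2,\dots,z_T$;*
- *in some protocol with payments in $[0,1]$, one has value $1$ and the other at most $\varepsilon$.*

*Proof.* Let $X$ be a table with rows $2,\dots,T$ and $K\ge2/\varepsilon$ columns. Its entries are independent and uniform on $\{1,\dots,K\}$. At each date $t\ge2$, the first expert reads one entry of his choice in row $t$. The second does the same, with one restriction. At date 1 he selects a date $t^*\ge2$, and he must fix his column for $t^*$ as part of his experiment at $t^*-1$, possibly as a function of what he reads then.

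The first expert can always copy the second. If the protocol ignores $z_t$, the second selects $t^*=t$ and copies the first, replacing $z_t$ by a private draw made in advance. So the values are equal.

Now let each $z_t$, $2\le t\le T$, name a uniformly random column. Pay $1$ if all the named entries are reported correctly, and $0$ otherwise. The first expert earns $1$. The second reads the named entry of row $t^*$ with probability $1/K$, and otherwise guesses it with probability $1/K$. He earns at most $2/K$. ■

## 6 Related literature

The closest work is that of Chambers and Lambert (2014, 2021). From them we take nested menus, their exercise on the expert's behalf, and the notion of strategyproofness. The proof of Lemma 2 adapts the Cramér–Wold argument that they use for one interim signal. Paying for one randomly selected choice goes back to Allais (1953) and Becker et al. (1964). Theorem 3 is the counterpart of their uniqueness theorem, although it approximates value functions where theirs approximates payoff rules.

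Hidden information costs are studied through revealed preference by Caplin and Dean (2015) and de Oliveira et al. (2017). Ergin and Sarver (2015) relate hidden actions to a preference for the early resolution of lotteries, the effect seen in Section 2. The conjugate formula in the proof of Lemma 1 is familiar from the last two papers and from Maccheroni et al. (2006). Dillenberger et al. (2023) identify a dynamic constraint on the choice of partitions, up to a dynamic version of Blackwell dominance.

Theorem 2 extends the comparison of exogenous sequential experiments in Greenshtein (1996) and de Oliveira (2018). Renou and Venel (2024) compare experiments, including controlled ones, in discounted problems. A parallel line in computer science characterizes tests of probabilistic processes by simulation (Deng et al., 2008), with accumulated weights in Deng and Hennessy (2013). The coupling in Lemma 4 uses the duality method of Strassen (1965) and of weak optimal transport (Gozlan et al., 2017).

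Work on contracts for information seeks good research or a good expert, as in Braverman and Oshri (2014), Carroll (2019) and Li and Libgober (2023). Tsakas (2020) designs scoring rules that elicit a prior belief while discouraging learning. In these papers, recovering the technology is not the objective. Theorem 4 resembles the finding of Chen et al. (2014) that eliciting forecasts about every action requires taking each with positive probability. In our setting the actions are hidden and unknown to the designer, so she can bring this about only through incentives.

## 7 Conclusion

Dynamic elicitation does not require that information be exogenous. With one verifiable outcome and public lotteries, an individual can strictly elicit an expert's technology up to mutual imitation, follow it over time, and infer what he spends. She can elicit nothing finer, and she must sometimes lead him to run experiments for which she has no use.

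We have assumed risk neutrality, additive costs, finitely many dates, and draws that the expert cannot foresee. The incentives are strict, but we give no lower bound on their strength. We do not treat continuous time.

## A Appendix: Standard tools

We use the following facts about Polish spaces (Bertsekas and Shreve, 1978, Chapter 7).

- **(S1)** If $g$ is upper semicontinuous and bounded above, so is $\mu\mapsto\int g\,d\mu$. If $h:S\times A\to[-\infty,\infty)$ is upper semicontinuous and $A$ is compact, then $\max_ah(s,a)$ is upper semicontinuous in $s$ and is attained by a Borel selection.
- **(S2)** The conditional distributions of a law on a product space can be chosen jointly Borel in the law and the conditioning variable.
- **(S3)** A Borel subset of a product space admits a universally measurable selection on its projection. Compositions of universally measurable maps are universally measurable.

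We also use a form of the minimax theorem (Fan, 1953).

**Lemma 5.** *Let $K$ be a compact convex set. Let $\mathcal F$ be a convex family of lower semicontinuous convex functions $K\to(-\infty,\infty]$, all finite on exactly the same set $D$. If each member is nonpositive at some point, then all are nonpositive at a common point.*

*Proof.* By compactness, it suffices to find, for $f_1,\dots,f_n\in\mathcal F$ and $\varepsilon>0$, a point at which every $f_i\le\varepsilon$. If there is none, the nonempty convex set
$$\{v\in\mathbb R^n:\text{ for some }x\in D,\ v_i\ge f_i(x)\text{ for all }i\}$$
is disjoint from $(-\infty,\varepsilon)^n$. A separating hyperplane gives a probability vector $\beta$ with $\sum_i\beta_if_i\ge\varepsilon$ on $D$, and hence on $K$. This combination belongs to $\mathcal F$, a contradiction. ■

## B Appendix: Additional proofs

### B.1 Proof of Lemma 1

At date $T$, take $S_T=\Delta(\mathcal X)$ and let $P_{T+1}$ be the identity. Suppose that $\Theta_t$ is compact and that the canonical technology has been built from date $t$ onward.

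Let $\Theta^*$ be the set of functions on $\mathcal M_t$ that satisfy the stated conditions. It is a closed convex subset of $\prod_M[-|M|,|M|]$, hence compact and metrizable. By (1), and since $W_{\beta M+(1-\beta)M'}=\beta W_M+(1-\beta)W_{M'}$, it contains $\Theta_{t-1}$.

Conversely, any $\theta\in\Theta^*$ extends to a convex function on $\mathcal C_t$ with $\theta(f)-\theta(g)\le\max(f-g)$. For $p\in\Delta(\Theta_t)$, define
$$c(\theta,p)=\sup_{M\in\mathcal M_t}\Big\{\int W_M\,dp-\theta(M)\Big\}.$$
This is jointly lower semicontinuous, and $M=0$ shows that it is nonnegative. By continuity, $\int f\,dp-c(\theta,p)\le\theta(f)$ for every $f\in\mathcal C_t$ and every $p$.

Fix $f\in\mathcal C_t$. Consider the convex family of affine functions
$$p\mapsto\int(g-f)\,dp+\theta(f)-r,\qquad g\in\mathcal C_t,\ r\ge\theta(g).$$
Each is nonpositive at a point mass on a maximizer of $f-g$. By Lemma 5, all are nonpositive at some $p$, which means that $c(\theta,p)\le\int f\,dp-\theta(f)$. Therefore
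$$\theta(f)=\max_p\Big\{\int f\,dp-c(\theta,p)\Big\}.$$
Taking $f=0$ gives $\min_pc(\theta,p)=0$.

Set $S_{t-1}=\Theta^*$, $A_t=\Delta(\Theta_t)$, $P_t(\theta,p)=p$ and $c_t=c$. This extends the canonical technology by one date, and each state is its own type. Earlier dates can be filled in arbitrarily, so $\Theta^*=\Theta_{t-1}$. ■

### B.2 Proof of Lemma 2

By adding constants, the equality extends to all menus. Let $\lambda,\mu$ be rational lotteries and $k$ a rational number, and let $\mu+k$ be $\mu$ with $k$ added to each prize. Then
$$W_{\{\lambda,\,\mu+k\}}(\theta)-W_{\{\mu+k\}}(\theta)=\big((\lambda-\mu)\cdot\theta-k\big)^+ .$$
The expectations of these functions, as $k$ varies, determine the law of $(\lambda-\mu)\cdot\theta$.

Since $\theta(0)=0$, every finite rational linear combination of coordinates is a positive multiple of such a difference. Each such combination thus has the same law under $p$ and $q$. The characteristic functions of their finite-dimensional marginals agree at rational points, and so everywhere. Hence $p=q$. ■

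### B.3 Proof of Lemma 3

We prove the bounds at date $t$ with the constant $D_t=3^{T+1-t}-1$. The bound for $L$ holds at $T+1$, where $D_{T+1}=0$.

Suppose that $L_{N,n}\in\mathcal C_t$ and that its bound holds for all $N\in\mathcal M_{t+1}$ and all $n$. Then $H_{M,n}\in\mathcal C_t$, and
$$\|H_{M,n}-W_M\|\le D_{t+1}\frac{1+|M|}{n},\qquad\|H_{M,n}\|\le(1+D_{t+1})(1+|M|).$$
By (3), the series defining $G^u_{M,n}$ converges in norm, uniformly in $u$. So $G^u_{M,n}$ is affine and continuous in $u$. It is a countable convex combination of members of $\mathcal C_t$, and hence belongs to $\mathcal C_t$. Also by (3),
$$\|G^u_{M,n}-H_{M,n}\|\le2(1+D_{t+1})\frac{1+|M|}{n}.$$
Since $D_t=3D_{t+1}+2$, this gives the bound for $G^u_{M,n}$.

The bound for $L_{M,n}$ follows because types are 1-Lipschitz. Finally, $L_{M,n}$ is the integral, over the compact cube of vectors $u$, of a norm-continuous map into the closed convex set $\mathcal C_{t-1}$. It therefore belongs to $\mathcal C_{t-1}$. ■
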